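\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tW}{\widetilde{W}_1}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\diam}{diam}

\title{The Exact Polynomial Loss of kd-Flowtree on Uniform Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tree-based methods estimate the Wasserstein distance by matching mass greedily along a partition tree.
The recent kd-Flowtree method uses a kd-tree with random axes and randomly shifted medians.
Under the assumption that a split halves the expected side length, it was claimed to find $O(D\log^2 s)$-approximate nearest neighbors, where $D$ is the dimension and $s$ is the support size.
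In this paper, we show that its loss is polynomial in $s$ even on uniform random points, and even when that assumption holds exactly.
For every fixed $D\ge2$ and every nonzero shift parameter, the estimate for two uniform samples from the unit cube has exact order $s^{\theta-1}$, with an explicit exponent $\theta>1-1/D$.
In the plane, the approximation ratio eventually exceeds $s^{0.08}$.
Cycling through the axes still gives a polynomial loss.
Splitting the longest side is optimal on these samples, up to a constant, for $D\ge3$.
When one tree serves the whole dataset, the error of kd-Flowtree can also grow polynomially with the dataset size, already for $s=2$.
Finally, we determine up to constants the worst-case depth that any axis-parallel tree needs for approximation ratio $\alpha\ge C\log^2 s$.
For ground sets of unrestricted spread, this depth is linear in the number of points.
\end{abstract}

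\section{Introduction}
The Wasserstein distance measures the cheapest way to move one distribution onto another.
A retrieval system evaluates it against many candidates, so fast approximations are needed.
Flowtree~\cite{backurs} computes a transport plan on a randomly shifted quadtree and prices it in the ground metric.
For uniform distributions on at most $s$ points, it finds an $O(\log^2 s)$-approximate nearest neighbor, however large the dataset is.
Chen et al.~\cite{chen} improved this to $\widetilde O(\log s)$ for a variant of the quadtree.

Teshigawara, Oh, Kobayashi and Nakata~\cite{source} replace the quadtree by a kd-tree.
Each cell is split along a random axis, at a randomly shifted median.
They report good results for this method, \emph{kd-Flowtree}, on text data.
They also state a guarantee close to that of Flowtree, assuming that a split halves the expected side length of a cell.
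It is natural to ask how far that guarantee can be improved.

In this paper, we show that the guarantee does not hold, and we find the true order of the error on uniform data, which is the standard setting for the halving assumption.
The cost of the plan is governed by the total diameter of the cells that hold a constant number of sample points.
Random axes and random shifts both produce long, thin cells, and these cells dominate the total.
The same total controls the cost of a partial match query in a kd-tree.
As the shift approaches its largest value, our exponents converge to the classical partial match exponents.

Section~2 gives the definitions and discusses earlier work.
Section~3 analyzes kd-Flowtree.
Section~4 treats arbitrary axis-parallel trees.
Our contributions are the following.
\begin{itemize}
\item For fixed $D\ge2$ and any nonzero shift parameter, we find the exact order of the kd-Flowtree estimate on two uniform samples (Theorem~\ref{thm:main}). The loss is polynomial in $s$, and it carries over to nearest-neighbor search (Corollary~\ref{cor:ratio}). When the samples fill a thin box that is also the root cell, the loss exceeds $s^{1/2-1/D}$. No transport plan loses more than order $s^{1/2}$ there.
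\item Under the same conditions on $D$ and the shift, we give datasets of $n$ two-point distributions on which a single tree for the whole dataset loses a power of $n$ (Theorem~\ref{thm:size}).
\item We show that no axis-parallel splitting rule combines logarithmic depth with a worst-case guarantee in terms of $D$ and $s$ alone. For $N$ points of spread at most $\Phi$ and a ratio $\alpha\ge C\log^2s$, the optimal worst-case depth is $\Theta(\min\{N,\ \log N+D+D\log\Phi/\log\alpha\})$ (Theorem~\ref{thm:depth}).
\end{itemize}
The first two results are asymptotic in fixed dimension.
They do not contradict the experiments of~\cite{source}, where $D\ge50$ and the average support size is below $200$.

\section{Related Work}
This section fixes the notation and reviews the closest results.

\subsection{The Wasserstein Distance and Random Matching}
We use the $\ell_1$ norm $\|\cdot\|$ on $\R^D$.
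For finitely supported distributions, $W_1(\mu,\nu)$ is the minimum of the cost $\sum_{x,y}P(x,y)\|x-y\|$ over couplings $P$ of $\mu$ and $\nu$.

We write $F\asymp_P f$ if, for every $\varepsilon>0$, there are $c_\varepsilon,C_\varepsilon>0$ such that $c_\varepsilon f\le F\le C_\varepsilon f$ with probability at least $1-\varepsilon$ for all large $s$.
Let $\mu,\nu$ be the empirical distributions of two independent uniform samples of size $s$ in $[0,1]^D$.
It is classical~\cite{akt,talagrand} that
\begin{equation}\label{eq:akt}
W_1(\mu,\nu)\asymp_P
\begin{cases}
s^{-1/2},&D=1,\\
s^{-1/2}\sqrt{\log s},&D=2,\\
s^{-1/D},&D\ge3.
\end{cases}
\end{equation}

\subsection{Transport Plans on Trees}
A \emph{threshold tree} on a finite ground set $X\subset\R^D$ is a binary tree whose internal nodes test conditions $x_k<\tau$ and whose leaves hold at most one point of $X$ each.
We identify a node with its cell.

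\begin{dfn}[Flowtree estimate~\cite{backurs}]
Let $\mu,\nu$ be distributions on $X$.
A \emph{tree plan} is a coupling $P$ with $P(v\times v)=\min\{\mu(v),\nu(v)\}$ for every node $v$.
Its cost is denoted by $\tW(\mu,\nu)$.
Given a query $\nu$, the search returns a candidate $\mu$ in the dataset that minimizes $\tW(\mu,\nu)$.
\end{dfn}

The bottom-up greedy algorithm of~\cite{backurs,source} outputs a tree plan.
Our bounds hold for every choice of tree plan.
Such a plan sends exactly $|\mu(v)-\nu(v)|$ across the edge above $v$, which is the least possible amount.
It is therefore optimal on the tree for all nonnegative edge lengths.
Clearly $\tW\ge W_1$.

Backurs et al.~\cite{backurs} prove a lower bound, logarithmic in the dataset size, for the estimate that uses the tree metric itself.
We know of no earlier lower bound for kd-Flowtree.
Nurbekyan et al.~\cite{nurbekyan} also obtain transport maps from kd-trees, but they partition the two distributions separately.

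\subsection{Cell Shape and Depth in kd-Trees}
Thin cells are a known weakness of kd-trees.
In a random planar kd-tree built by insertion, a partial match query has exponent $(\sqrt{17}-3)/2$ for cyclic axes~\cite{flajolet} and $(\sqrt5-1)/2$ for random axes~\cite{duch,martinez}.
Devroye et al.~\cite{devroye} restore the exponent $1/2$ by splitting the longest side, and we borrow that rule.
For random forests, midpoint splits along random axes give expected side length $(1-1/(2D))^t$ at depth $t$, which leads to suboptimal regression rates~\cite{klusowski}.
In contrast, cyclic splits at unshifted medians give cells of bounded aspect ratio on uniform data, down to cells with logarithmically many points~\cite{bazzani}.
These works do not concern transport.
We show that thin cells force every tree plan to be expensive, and we do so for thresholds that depend on the points being matched.

The conflict between small depth and well-shaped cells motivated the oblique cuts of Duncan et al.~\cite{duncan}.
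Deng et al.~\cite{deng} show that shallow threshold trees can have unbounded clustering error.
Theorem~\ref{thm:depth} is a tight trade-off of this kind for transport.

\section{Analysis of kd-Flowtree}
In this section, we first describe the tree and couple it with a tree that is independent of the data.
We then determine the order of the estimate and apply it to nearest-neighbor search.

Throughout the section, $D\ge2$ and the shift parameter $\eta\in(0,1/2)$ are fixed.
The positive constants $c,C$ depend only on $D$ and $\eta$ and may change from line to line.
We put $a=1/2-\eta$ and let $U$ be uniform on $[a,1-a]$.

\subsection{kd-Tree Construction}
The root cell is a box $B\supset X$.
For a cell $v$, let $L_k(v)$ be its side length along axis $k$, let $\diam(v)=\sum_kL_k(v)$, and let $V(v)$ be its volume divided by that of $B$.

To split a cell $v$ with at least two points, choose an axis $k$ and a median $m$ of their $k$-th coordinates.
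Then draw the threshold uniformly from
\[
I_v=[m-\eta L,\ m+\eta L],\qquad L=L_k(v).
\]
Our proofs also allow $L$ to be the range of these coordinates.
We consider three rules for the axis.
The \emph{random rule} draws it uniformly and independently at each node, and gives kd-Flowtree~\cite{source}.
The \emph{cyclic rule} uses axis $1+(t\bmod D)$ at depth $t$.
The \emph{longest-side rule} uses the first $k$ that maximizes $L_k(v)$.

\begin{dfn}[Ideal tree]
The \emph{ideal tree} $T^0$ is the infinite tree with the same root and axis rule in which each cell is split at a relative position given by an independent copy of $U$.
We write $u',u''$ for the children of $u$, and $\cF_u$ for the axes and thresholds at all depths smaller than that of $u$.
\end{dfn}

The ideal tree satisfies the halving assumption of~\cite{source} exactly.
Given the earlier splits and the axis, each child has half of its parent's side length in expectation.
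Stopped at cells with at most one point, it is a threshold tree.

Draw $T^0$ independently of $X$.
A node $u$ of $T^0$ \emph{fails} if it holds fewer than two points of $X$ or if its threshold lies outside $I_u$.
A node is \emph{shared} if none of its proper ancestors fails.

\begin{lem}[Coupling]\label{lem:couple}
Let $X$ consist of $N$ independent uniform points of $B$ and at most four fixed points.
The kd-tree on $X$ can be drawn so that it contains every shared node.
Given $\cF_u$ and the indices of the $n_u$ uniform points that lie in $u$, the node $u$ fails with probability at most $C(1+n_u)^{-1/2}$.
Consequently,
\begin{equation}\label{eq:fail}
\Pr[u\text{ fails}\mid\cF_u]\le C\,(NV(u))^{-1/2}.
\end{equation}
\end{lem}

\begin{proof}
Condition on $X$ and build the kd-tree from the root.
At a shared node $u$ with at least two points, use the ideal axis $k$, and keep the ideal threshold if it lies in $I_u$.
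Since $|I_u|\le2\eta L_k(u)$, the law of the ideal threshold restricted to $I_u$ is dominated by the uniform law on $I_u$.
If the threshold is not kept, draw one from the normalized difference of these two measures, and continue below $u$ with fresh randomness.
This gives the kd-tree its correct law.

For the bound, rescale the chosen side of $u$ to $[0,1]$.
We may assume $n_u\ge20$.
Given the points and the axis, $u$ fails with probability at most $|m-1/2|/\eta+(1-L)$.
Under the conditioning in the lemma, the $n_u$ points are independent and uniform in $u$.
Their $j$-th order statistic has mean $j/(n_u+1)$ and variance at most $1/(4n_u)$.
The median $m$ lies between two such statistics whose ranks are within $5$ of $n_u/2$.
Hence $\E|m-1/2|\le Cn_u^{-1/2}$.
Also $\E[1-L]\le2/(n_u+1)$.
Finally, \eqref{eq:fail} follows from Jensen's inequality and the binomial bound $\E[(1+n_u)^{-1}\mid\cF_u]\le1/(NV(u))$.
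\end{proof}

\subsection{The Exponent}
Let $\phi(q)=2\,\E U^q$.
Define $\theta_{\rm r}$ and $\theta_{\rm c}$ by
\begin{equation}\label{eq:theta}
\frac1D\,\phi(1+\theta_{\rm r})+\Big(1-\frac1D\Big)\phi(\theta_{\rm r})=1,
\qquad
\phi(1+\theta_{\rm c})^{1/D}\,\phi(\theta_{\rm c})^{1-1/D}=1.
\end{equation}
We write $\theta=\theta_{\rm r}$ for the random rule and $\theta=\theta_{\rm c}$ for the cyclic rule.

\begin{lem}[Size of the exponents]\label{lem:theta}
Both equations have unique solutions, and $1-1/D<\theta_{\rm c}<\theta_{\rm r}<1$.
Moreover, $\theta_{\rm r}>\log_2(2-1/D)$.
\end{lem}

\begin{proof}
The function $\phi$ is continuous, strictly decreasing and strictly log-convex, and $\phi(1)=1$.
Both means in~\eqref{eq:theta} are thus strictly decreasing in the exponent, and both are below $1$ at the exponent $1$.
At the exponent $1-1/D$, the geometric mean exceeds $\phi(1)$ by log-convexity.
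The arithmetic mean is always larger than the geometric mean.
This proves the first assertion.

Let $q=\log_2(2-1/D)$, $f(u)=u^{1+q}/D+(1-1/D)u^q$, and $g(u)=f(u)+f(1-u)-1$.
Then $g(0)=g(1/2)=g'(1/2)=g(1)=0$.
On $(0,1)$ we have
\[
f^{(4)}(u)=q(q-1)(q-2)u^{q-4}\Big[\frac{(1+q)u}{D}-\Big(1-\frac1D\Big)(3-q)\Big]<0.
\]
For $u\in(0,1)\setminus\{1/2\}$, the remainder formula for Hermite interpolation gives a $\xi\in(0,1)$ with
\[
g(u)=\tfrac1{24}\,g^{(4)}(\xi)\,u(u-1/2)^2(u-1)>0.
\]
At the exponent $q$, the arithmetic mean equals $1+\E g(U)>1$, so $\theta_{\rm r}>q$.
\end{proof}

For $r>1$, let $\cA_r$ be the set of ideal nodes with $V(u)>1/r$.
Let $\cL_r$ be the set of their children that are not in $\cA_r$.
The cells of $\cL_r$ partition $B$, have depth $O(1+\log r)$, and satisfy $a/r<V(v)\le1/r$.

Fix an axis $k$ and consider the random or the cyclic rule.
Replacing a cell by its children multiplies the expected sum of $L_kV^\theta$ by $\phi(1+\theta)$ if the split is along $k$, and by $\phi(\theta)$ otherwise.
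For the random rule, put $\beta_t=1$.
For the cyclic rule, let $1/\beta_t$ be the product of the first $t$ of these factors, which has period $D$ by~\eqref{eq:theta}.
Give a node $v$ of depth $t$ the weight
\[
w(v)=\beta_t\,\frac{L_k(v)}{L_k(B)}\,V(v)^\theta,
\qquad\text{and put}\qquad Z_r=\sum_{v\in\cL_r}w(v).
\]
The law of the weights does not depend on $B$, and
\begin{gather}
\E[w(u')+w(u'')\mid\cF_u]=w(u),\qquad w(u')+w(u'')\le Cw(u),\label{eq:mart}\\
c\,r^\theta w(v)\le L_k(v)/L_k(B)\le C\,r^\theta w(v)\qquad(v\in\cL_r).\label{eq:side}
\end{gather}
Thus $Z_r$ is a stopped additive martingale of a branching random walk~\cite{biggins}.
The next argument is standard for such martingales.

\begin{lem}[Total weight]\label{lem:Z}
We have $\E Z_r=1$.
For every $\varepsilon>0$, there is $z_\varepsilon>0$ such that $\Pr[Z_r<z_\varepsilon]\le\varepsilon$ for all large $r$.
\end{lem}

\begin{proof}
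Write $Z_r-1=\sum_u\mathbf 1[u\in\cA_r]\,(w(u')+w(u'')-w(u))$.
By~\eqref{eq:mart} and the independence of the splits, the terms are centered and orthogonal.
At depth $t$, each weight is at most $C(1-a)^{\theta t}$, and the sum of the weights has mean $1$.
Hence $\E Z_r=1$ and $\E Z_r^2\le1+C\sum_t(1-a)^{\theta t}\le C$.
The Paley--Zygmund inequality gives $\Pr[Z_r\ge1/2]\ge c$ for every $r>1$.

Let $t$ be a multiple of $D$ and let $r>a^{-t}$.
Each of the $2^t$ nodes $u$ of depth $t$ lies in $\cA_r$ and has weight at least $a^{2t}$.
Given these cells, $Z_r=\sum_uw(u)Z^{(u)}$, where the $Z^{(u)}$ are independent and distributed as $Z_{rV(u)}$.
So $\Pr[Z_r<a^{2t}/2]\le(1-c)^{2^t}$, which is at most $\varepsilon$ for a large $t$.
\end{proof}

\subsection{Accuracy on Uniform Samples}
We first recall the claim of~\cite[Theorem~2]{source}.
Suppose that the weights of each distribution are multiples of $1/s'$ for some $s'\le s$.
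The claim is that, under the halving assumption, kd-Flowtree returns an $O(D^{1-1/\log s}\log^2s)$-approximate nearest neighbor with probability at least $0.99$.
Step~(1) of that proof passes from halving in expectation to the assertion that all side lengths at a given depth agree within a factor of $2$.
That implication is false, and the following theorem measures the effect.

\begin{thm}[Exact order of the estimate]\label{thm:main}
Fix $D\ge2$ and $\eta\in(0,1/2)$.
Build the kd-tree with root cell $B$ on $N\ge2s$ independent uniform points of $B$.
Let $\mu$ be uniform on the first $s$ points and $\nu$ on the next $s$.
\begin{enumerate}
\item[(a)] For the random and cyclic rules, uniformly in $N$ and $B$,
\[
\tW(\mu,\nu)\asymp_P\diam(B)\,s^{\theta-1}.
\]
\item[(b)] For the longest-side rule and $B=[0,1]^D$, the mean of $\tW(\mu,\nu)$ is $O(s^{-1/D})$ if $D\ge3$, and $O(s^{-1/2}\log s)$ if $D=2$.
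\end{enumerate}
Both statements also hold for the ideal tree.
\end{thm}

The case $N=2s$ is a tree built for one pair of distributions.
Larger $N$ describes a tree built on a whole vocabulary.

\begin{proof}
The argument has four steps:
\begin{enumerate}
\item Bounding the cost from above by cell diameters.
\item Showing that a shared cell forces transport along its sides.
\item Showing that the forced cost is concentrated.
\item Showing that the cells that are not shared have little weight.
\end{enumerate}
We use the coupling of Lemma~\ref{lem:couple}.
For the ideal tree, the same proof applies with no failures and with every node shared.

\medskip\noindent\textbf{(1) Upper bound.}
Multiply the plan by $s$, so that each sample point has unit mass.
Let $R_u=s\mu(u)$.
Charge the mass moved from $x$ to $y$ to the deepest shared node $u\in\cA_s\cup\cL_s$ that contains both points.
It travels at most $\diam(u)$.
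There are three kinds of charge, and we bound the mean of each given $\cF_u$.
\begin{itemize}
\item If $u\in\cL_s$, the charged mass is at most $R_u$. Its mean is $sV(u)\le\sqrt{sV(u)}$.
\item If $u\in\cA_s$ fails, the charged mass is again at most $R_u$. Since $R_u\le n_u$, Lemma~\ref{lem:couple} shows that $R_u\mathbf 1[u\text{ fails}]$ has mean at most $C\,\E[\sqrt{R_u}\mid\cF_u]\le C\sqrt{sV(u)}$.
\item If $u\in\cA_s$ does not fail, both children are shared, and the charged mass moves between them. It is at most $s|\mu(u')-\nu(u')|$, whose mean is at most $\sqrt{2sV(u)}$.
\end{itemize}
Therefore
\[
s\,\E\tW\le C\,\E\sum_{u\in\cA_s\cup\cL_s}\diam(u)\sqrt{sV(u)}.
\]
Every node $u$ in this sum, other than the root, lies in $\cL_r$ whenever $(1-a)/V(u)<r\le1/V(u)$.
This interval lies in $(1,s/a)$ and has constant length for the measure $dr/r$.
With $S(r)=\sum_{v\in\cL_r}\diam(v)$, we obtain
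\begin{equation}\label{eq:upper}
\E\tW\le\frac{C}{\sqrt s}\Big(\diam(B)+\int_1^{s/a}\E S(r)\,r^{-3/2}\,dr\Big).
\end{equation}
For the random and cyclic rules, apply~\eqref{eq:side} and Lemma~\ref{lem:Z} to each axis.
This gives $\E S(r)\le C\diam(B)r^\theta$.
Since $\theta>1/2$, \eqref{eq:upper} and Markov's inequality prove the upper bound in~(a).

For the longest-side rule on the cube, induction shows that the shortest side of each ideal cell is at least $a$ times its longest side.
Thus $\diam(v)\le(D/a)V(v)^{1/D}$.
As $|\cL_r|\le r/a$, we get $S(r)\le Cr^{1-1/D}$, and~\eqref{eq:upper} proves~(b).

\medskip\noindent\textbf{(2) Forced transport.}
We turn to the lower bound in~(a).
Define the weights using an axis $k$ with $L_k(B)\ge\diam(B)/D$.
Let $r=s/K$, where $K$ is a large constant to be chosen in step~(4).

For $v\in\cL_r$ and $\xi\in(0,1)$, divide $v$ at relative position $\xi$ along axis $k$.
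Call $\xi$ \emph{forcing} if the lower part has more points of $\mu$ than of $\nu$, and the upper part has fewer.
Let $Y_v\in[0,1]$ be the measure of the set of forcing positions.

Suppose that $v$ is shared and $\xi$ is forcing.
If $\mu(v)\le\nu(v)$, all the $\mu$-mass of $v$ stays in $v$, so the surplus of the lower part moves to the upper part.
Otherwise, all the $\nu$-mass of $v$ is supplied from $v$, so the deficit of the upper part is supplied by the lower part.
In both cases, at least one unit crosses position $\xi$ inside $v$.
Integrating over $\xi$ and using~\eqref{eq:side} gives
\begin{equation}\label{eq:lower}
s\,\tW\ge\sum_{v\in\cL_r\text{ shared}}L_k(v)Y_v\ge c\,\diam(B)\,r^\theta\,(G-H),
\end{equation}
where
\[
G=\sum_{v\in\cL_r}w(v)Y_v,\qquad H=\sum_{v\in\cL_r\text{ not shared}}w(v).
\]

\medskip\noindent\textbf{(3) Concentration.}
Condition on $T^0$, which is independent of the points.
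For $\xi\in[1/3,2/3]$, the four counts in the definition of forcing have means in $[aK/3,K]$.
Fix $K$ and let $s\to\infty$.
The total variation distance between these counts and independent Poisson variables with the same means tends to zero, uniformly in $v$ and $\xi$.
For the Poisson variables, the differences in the two parts are independent and symmetric.
Each is nonzero with probability at least $1/2$ once $K$ is large.
So $\xi$ is forcing with probability at least $1/16-o(1)$.
For large $s$, it follows that $\E[G\mid T^0]\ge Z_r/50$.

The variable $Y_v$ depends only on the points of $\mu$ and $\nu$ in $v$.
Moving one point from $v_1$ to $v_2$ therefore changes $G$ by at most $w(v_1)+w(v_2)$.
The Efron--Stein inequality gives
\[
\operatorname{Var}(G\mid T^0)\le4s\sum_{v\in\cL_r}V(v)w(v)^2\le CKr^{-\theta}Z_r.
\]
The mean of the right side tends to zero.
By Chebyshev's inequality and Lemma~\ref{lem:Z}, we have $G\ge z_\varepsilon/100$ with probability at least $1-2\varepsilon$ for large $s$.

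\medskip\noindent\textbf{(4) Lost weight.}
A cell of $\cL_r$ that is not shared has a failing ancestor $u\in\cA_r$.
Whether $u$ fails is determined by $X$ and $\cF_{u'}$.
Given this information, the cells of $\cL_r$ inside $u$ have expected total weight $w(u')+w(u'')$.
Using~\eqref{eq:fail} and~\eqref{eq:mart}, we get
\begin{align*}
\E H&\le C\,\E\sum_{u\in\cA_r}w(u)\,(NV(u))^{-1/2}\\
&=C\,\E\sum_{v\in\cL_r}w(v)\sum_{u\supsetneq v}(NV(u))^{-1/2}
\le C\sqrt{r/N}\le CK^{-1/2}.
\end{align*}
The equality holds because $w(u)$ is the conditional mean of the total weight of the cells of $\cL_r$ inside $u$.
The next inequality holds because the volumes of the proper ancestors of $v$ exceed $1/r$ and grow geometrically towards the root.

Choose $K$ so that $\E H\le\varepsilon z_\varepsilon/200$.
Then $G-H\ge z_\varepsilon/200$ with probability at least $1-3\varepsilon$.
Together with~\eqref{eq:lower}, this proves~(a).
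\end{proof}

Table~\ref{tab:theta} lists some values of $\theta$.
As $\eta\to1/2$, we have $\phi(q)\to2/(q+1)$.
Then~\eqref{eq:theta} gives the partial match exponents of~\cite{duch,martinez} and~\cite{flajolet} for one specified coordinate.
The reason is that a uniformly placed hyperplane orthogonal to axis $k$ meets $\sum_vL_k(v)/L_k(B)$ cells on average.

\begin{table}[h]
\centering
\caption{Limits of the exponent $\theta$, compared with the optimal value $1-1/D$}
\label{tab:theta}
\vspace{0.2cm}
\begin{tabular}{cccccc}
\toprule
$D$&$1-1/D$&$\theta_{\rm r}$, $\eta\to0$&$\theta_{\rm r}$, $\eta\to1/2$&$\theta_{\rm c}$, $\eta\to0$&$\theta_{\rm c}$, $\eta\to1/2$\\
\midrule
2&0.500&0.585&0.618&0.500&0.562\\
3&0.667&0.737&0.758&0.667&0.716\\
10&0.900&0.926&0.932&0.900&0.918\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Accuracy of Nearest-Neighbor Search}
An overestimate does no harm to a search if it affects all candidates equally.
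We now show that it changes the answer.

\begin{cor}[Polynomial loss in the support size]\label{cor:ratio}
In the setting of Theorem~\ref{thm:main}(a), for either the kd-tree or the ideal tree, we have $\tW(\mu,\nu)/W_1(\mu,\nu)\asymp_P\Gamma(s)$, where
\[
\Gamma(s)=\begin{cases}
s^{\theta-1/2}/\sqrt{\log s},&B=[0,1]^2,\\
s^{\theta-1+1/D},&B=[0,1]^D,\ D\ge3,\\
s^{\theta-1/2},&B=[0,1]\times[0,1/s]^{D-1}.
\end{cases}
\]
In each case, for every $\varepsilon>0$ and all large $s$, there is a distribution $\mu'$ with the following properties.
It is determined by $\nu$, it is supported on points of $\nu$, and its weights are multiples of $1/s$.
With probability at least $1-\varepsilon$, the search for $\nu$ in $\{\mu,\mu'\}$ returns $\mu'$, although
\[
W_1(\mu',\nu)\ge c_\varepsilon\,\Gamma(s)\,W_1(\mu,\nu).
\]
\end{cor}

\begin{proof}
The ratios follow from Theorem~\ref{thm:main} and~\eqref{eq:akt}.
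For the thin box, projection onto the first axis changes $W_1$ by at most $D/s$.

Let $y_1,\dots,y_s$ be the points of $\nu$, and obtain $\nu_j$ by moving $y_1,\dots,y_j$ onto $y_s$.
A tree plan leaves common mass in place, so
\[
\tW(\nu_j,\nu)=d_j:=\frac1s\sum_{i\le j}\|y_i-y_s\|.
\]
Testing against the $1$-Lipschitz function $\|\cdot-y_s\|$ shows that also $W_1(\nu_j,\nu)=d_j$.

By Theorem~\ref{thm:main}, there is $A=c'_\varepsilon\diam(B)s^{\theta-1}$ such that $\tW(\mu,\nu)\ge A$ with probability at least $1-\varepsilon/3$.
The numbers $d_j$ increase from $0$ in steps of at most $\diam(B)/s$.
By the law of large numbers, $d_{s-1}\ge\diam(B)/5$ with probability $1-o(1)$.
On this event, for large $s$, some $d_j$ lies in $[A/4,A/2]$, and we take $\mu'=\nu_j$.
Its estimate is below $A$, and~\eqref{eq:akt} gives the claimed ratio.
\end{proof}

By Lemma~\ref{lem:theta}, every exponent in the corollary is positive, so the claim of~\cite[Theorem~2]{source} is false.
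For the random rule in the square, the exponent exceeds $\log_2(3/2)-1/2>0.084$ for every $\eta$.
The loss $\Gamma(s)$ is also the largest possible, up to a constant, for a dataset in which $\mu$ is the nearest neighbor.
Indeed, the returned candidate always has true distance at most $\tW(\mu,\nu)$.

Next, we keep $s=2$ and let the dataset grow.
We write $e_k$ for the $k$-th unit vector.

\begin{lem}[Rectangle]\label{lem:rect}
Let $0<\delta<\Delta$ and $k\ne k'$.
Consider the uniform distributions on $\{p,\ p+\Delta e_k+\delta e_{k'}\}$ and on $\{p+\Delta e_k,\ p+\delta e_{k'}\}$.
Their Wasserstein distance is $\delta$.
If the first split that separates any of the four points is along axis $k'$, their Flowtree estimate is $\Delta$.
\end{lem}

\begin{proof}
The two matchings cost $\delta$ and $\Delta$.
After a split along $k'$, each child holds one point of each distribution, and these are at distance $\Delta$.
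A tree plan must match them.
\end{proof}

Put $h_0=\E[-\ln U]$ and $h_1=\E[-2U\ln U]$.
By convexity and concavity, $h_0$ increases strictly with $\eta$ and $h_1$ decreases strictly.
Their values at $\eta=0$ and $\eta=1/2$ give $1/2<h_1<\ln2<h_0<1$.
Let
\[
h=h_0+(D-1)h_1,\qquad\gamma=(h_0-h_1)/h>0.
\]
For $D=2$, the exponent $\gamma$ tends to $1/3$ as $\eta\to1/2$.

\begin{thm}[Polynomial loss in the dataset size]\label{thm:size}
Fix $D\ge2$, $\eta\in(0,1/2)$ and $\varepsilon>0$.
There is a random instance with $n$ candidates and one query, each uniform on two points of $B=[0,1]^D$, with the following property.
Build one kd-tree on the union of their supports, using the random or cyclic rule.
With probability tending to $1$, the search returns a candidate that is at least $n^{\gamma-\varepsilon}$ times as far from the query as the nearest one.
The same holds for the ideal tree.
\end{thm}

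\begin{proof}
We place a rectangle against a face of the cube, follow its cell down the tree, and then compare the candidates.

\medskip\noindent\textbf{(1) The instance.}
For a sufficiently small constant $\zeta>0$, put
\[
t=\lfloor(1-\zeta)D\ln n/h\rfloor,\qquad\lambda=t/D,\qquad
\delta=e^{-\lambda(h_0-\zeta)},\qquad\Delta=e^{-\lambda(h_1+\zeta)}.
\]
Draw $p$ uniformly from the face $x_1=0$, conditioned on $p_2\le1-\Delta$.
This conditioning changes probabilities by $o(1)$, and we ignore it below.
Let $\nu$, $\mu^*$ and $\mu'$ be uniform on
\[
\{p,\ p+\delta e_1+\Delta e_2\},\qquad\{p+\delta e_1,\ p+\Delta e_2\},\qquad\{p,\ p+\delta e_1\},
\]
respectively.
The query is $\nu$.
The candidates are $\mu^*$, $\mu'$, and $n-2$ pairs of independent uniform points.

\medskip\noindent\textbf{(2) The cell of $p$.}
Follow $p$ down the ideal tree.
At a split along axis $1$, it always enters the lower child, so the side is multiplied by a copy of $U$.
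Along any other axis, $p$ is uniform in its current side, given the path so far.
It enters the child of relative length $U$ with probability $U$.
The logarithm of that side therefore drops on average by $\E[-U\ln U-(1-U)\ln(1-U)]=h_1$.
Given the axes, all these factors are independent.
By the law of large numbers, the cell $v$ of $p$ at depth $t$ satisfies, with probability $1-o(1)$,
\[
L_1(v)=e^{-\lambda(h_0+o(1))},\qquad L_k(v)=e^{-\lambda(h_1+o(1))}\ \ (k\ge2),\qquad V(v)=n^{-1+\zeta+o(1)}.
\]
Thus $L_1(v)<\delta$ and $\Delta/L_2(v)\to0$.
With probability $1-o(1)$, the cell $v$ contains $p+\Delta e_2$ but not $p+\delta e_1$.
On this event, the rectangle is first split along axis $1$, at a proper ancestor of $v$.

Apply~\eqref{eq:fail} conditionally on $p$.
The probability that some proper ancestor of $v$ with volume at least $n^{-1+\zeta/2}$ fails is at most $Ctn^{-\zeta/4}=o(1)$.
So $v$ is shared with probability $1-o(1)$, and Lemma~\ref{lem:rect} gives $\tW(\mu^*,\nu)=\Delta$ for the kd-tree as well.

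\medskip\noindent\textbf{(3) The returned candidate.}
We have $\tW(\mu',\nu)=W_1(\mu',\nu)=\Delta/2$, so $\mu^*$ is not returned.
A random pair within distance $\Delta/2$ of $\nu$ has both of its points within $\Delta$ of the support of $\nu$.
The probability that such a pair exists is $O(n\Delta^{2D})$.
Since $2Dh_1-h=(D+1)h_1-h_0>0$, this is $o(1)$ for small $\zeta$.
The returned candidate is therefore at distance at least $\Delta/2$, while $W_1(\mu^*,\nu)=\delta$.
Finally, $\Delta/(2\delta)\ge n^{\gamma-\varepsilon}$ for small $\zeta$ and large $n$.
\end{proof}

\section{Tree Depth and Search Accuracy}
In this section, we allow any choice of axes and thresholds.
The running times in~\cite{source} are based on depth $O(\log N)$ for $N$ ground points.
We determine the depth that a worst-case guarantee requires.
Here $c$ and $C$ are absolute constants.

\begin{dfn}[Accurate tree]
A random threshold tree on $X$ is \emph{$(\alpha,s)$-accurate} if, for every dataset and query on $X$ with supports of size at most $s$, the search returns an $\alpha$-approximate nearest neighbor with probability at least $0.99$.
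The \emph{spread} of $X$ is its diameter divided by its smallest nonzero distance.
\end{dfn}

\begin{thm}[Depth required for a given accuracy]\label{thm:depth}
Let $D,s,\alpha\ge2$ and $N,\Phi\ge4$, and put $\Lambda=D\,(1+\log\Phi/\log\alpha)$.
\begin{enumerate}
\item[(a)] There is a set $X\subset\R^D$ with at most $N$ points and spread at most $\Phi$ on which every $(\alpha,2)$-accurate tree has expected depth at least $c\min\{N,\Lambda\}$.
\item[(b)] If $\sqrt\alpha\ge800\ln(2es)$, then every $X\subset\R^D$ with at most $N$ points and spread at most $\Phi$ has an $(\alpha,s)$-accurate tree of depth at most $\min\{N,\ \log_2N+C\Lambda\}$.
\end{enumerate}
\end{thm}

Every tree on $N$ points has depth at least $\log_2N$.
So the bounds match in the range of~(b), whenever $\R^D$ contains $N$ points of spread at most $\Phi$.
Without a bound on the spread, every finite ratio requires depth $\Omega(N)$, even in the plane.

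The proof of~(b) uses the data-dependent edge lengths of Chen et al.~\cite{chen}, and their idea of charging large average distances to a drop in cluster size.
The random order and the random scale are as in~\cite{frt}.

\begin{proof}
The argument has three steps:
\begin{enumerate}
\item Forcing many splits on one path with nested rectangles.
\item Constructing a shallow tree from random cuts.
\item Bounding the error of that tree.
\end{enumerate}

\noindent\textbf{(1) Lower bound.}
Put $b=5\alpha$.
Let $d$ be the largest even integer with $d\le\min\{D,N/2\}$.
Let $M\ge1$ be the largest integer with $2dM\le N$ and $4b^{M-1}\le\Phi$.
Then $dM\ge c\min\{N,\Lambda\}$.
Pair up the first $d$ axes, and write $k'$ for the partner of $k$.
Let $X$ consist of the origin and, for $k\le d$, the points
\[
b^je_k\quad(0\le j<M),\qquad q_{k,j}=b^je_k+b^{j-1}e_{k'}\quad(1\le j<M).
\]
These are at most $2dM$ integer points of norm at most $2b^{M-1}$, so the spread is at most $\Phi$.
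The dataset consists of the point mass at $0$ and the uniform distributions $\mu_{k,j}$ on $\{0,q_{k,j}\}$.

For $1\le j<M$, take the query that is uniform on $\{b^je_k,\ b^{j-1}e_{k'}\}$.
By Lemma~\ref{lem:rect}, its distance to $\mu_{k,j}$ is $b^{j-1}$.
Every point of every other candidate is at distance at least $b^j/2$ from $b^je_k$.
For $q_{k',j+1}$ this follows from coordinate $k'$, and for all other points it follows from coordinate $k$.
The other candidates are thus at distance at least $b^j/4>\alpha b^{j-1}$, and $\mu_{k,j}$ is the only acceptable answer.
The point mass has estimate $(b^j+b^{j-1})/2<b^j$.
By Lemma~\ref{lem:rect}, the search fails whenever the rectangle is first split along $k'$.

Let $t_{k,j}$ be the depth of the node that separates $0$ from $b^je_k$.
This node splits axis $k$ and lies on the path to $0$.
We have shown that an accurate tree has $\Pr[t_{k,j}<t_{k',j-1}]\ge0.99$.
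Using this twice gives $\Pr[t_{k,j}<t_{k,j-2}]\ge0.98$ for $2\le j<M$.
The sequence $t_{k,j}$ is nonincreasing in $j$, so its expected number of distinct values is at least $1+0.98(\lceil M/2\rceil-1)\ge0.49M$.
Summing over $k$ shows that the leaf of $0$ has expected depth at least $0.49\,dM$.
This proves~(a).

\medskip\noindent\textbf{(2) Construction.}
Now put $b=\sqrt\alpha$, and scale $X$ so that its nonzero distances lie in $[1,\Phi]$.
Let cuts $\kappa=(k,\tau)\in\{1,\dots,D\}\times\R$ arrive over time as a Poisson process of unit intensity.
The cuts that separate $x$ from $y$ have measure $\|x-y\|$.
Let $\mathcal P_t$ be the partition of $X$ by the cuts that arrive by time $t$.
Draw an independent $\xi$ uniformly from $[0,1]$, and put
\[
t_{-1}=0,\qquad t_j=b^{j+\xi}/\Phi\quad(j\ge0),\qquad J=1+\lceil\log_b\Phi\rceil.
\]
Refine $X$ successively into $\mathcal P_{t_0},\dots,\mathcal P_{t_J}$, and then into singletons.

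We carry out each of these $J+2$ refinements one axis at a time.
One such operation divides a group of $n_0$ points into ordered nonempty slabs with $n_1,n_2,\dots$ points.
By the Gilbert--Moore theorem~\cite{gilbert}, there is a binary search tree in which slab $i$ has depth at most $\log_2(n_0/n_i)+2$.
Along a path, the logarithms telescope.
We obtain a threshold tree of depth at most $\log_2N+2D(J+2)\le\log_2N+C\Lambda$ in which every class of every partition used is a node.
After removing splits with an empty side, the depth is also less than $N$.

\medskip\noindent\textbf{(3) Accuracy.}
Let $\mu^*$ be a nearest neighbor of the query $\nu$, and let $Q$ be the union of their supports.
Since $\tW\ge W_1$ for every candidate, it suffices to show that $\tW(\mu^*,\nu)\le\alpha W_1(\mu^*,\nu)$ with probability at least $0.99$.

We have $t_J\ge b$.
So, except with probability $2s^2e^{-b}\le0.005$, the partition $\mathcal P_{t_J}$ separates all points of $Q$.
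On this event, our tree plan is also a tree plan for the whole hierarchy $(\mathcal P_{t_j})_{j\ge-1}$ restricted to $Q$.

Order $Q$ uniformly at random, and call the first point of each class its leader.
Give each edge of this hierarchy the distance between the leaders at its ends, and let $d_T$ be the resulting metric on $Q$.
Let $\rho_t(x)$ be the distance from $x$ to its leader at time $t$.
Fix $x,y\in Q$, and let $E_t$ be the event that they are separated by time $t$.
The triangle inequality gives
\begin{equation}\label{eq:dT}
\|x-y\|\le d_T(x,y)\le2\sum_{j\ge-1}\mathbf 1[E_{t_{j+1}}]\,\big(\rho_{t_j}(x)+\rho_{t_j}(y)\big).
\end{equation}

For $x\in A\subseteq Q$, let $A_t$ be the class of $x$ within $A$ at time $t$.
Let $g_A(t)$ be the expectation of the average distance from $x$ to the points of $A_t$.
A cut that removes a fraction $f$ of $A_t$ lowers $\ln|A_t|$ by at least $f$.
The integral of $f$ over all cuts equals that average distance.
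Hence $-\frac{d}{dt}\E\ln|A_t|\ge g_A(t)$, and $\int_0^\infty g_A(t)\,dt\le\ln(2s)$.
Averaging over $\xi$ gives
\begin{equation}\label{eq:g}
\E_\xi\sum_{j\ge0}t_j\,g_A(t_j)\le\frac1{\ln b}\int_0^\infty g_A(t)\,dt\le\ln(2s).
\end{equation}

For fixed $t$, bound $\mathbf 1[E_{bt}]$ by the number of separating cuts that arrive by time $bt$.
The Mecke formula~\cite[Theorem~4.1]{last} evaluates the mean of a sum over Poisson points by inserting one extra point and integrating over its position.
An extra cut $\kappa$ before time $t$ replaces $Q$ by its part $Q_\kappa$ on the side of $x$.
An extra cut after time $t$ does not affect $\rho_t(x)$.
Therefore
\[
\E\big[\mathbf 1[E_{bt}]\,\rho_t(x)\big]\le\int_{\kappa\text{ separates }x,y}\big(t\,g_{Q_\kappa}(t)+(b-1)\,t\,g_Q(t)\big)\,d\kappa.
\]
By~\eqref{eq:g}, the sum of $\mathbf 1[E_{t_{j+1}}]\rho_{t_j}(x)$ over $j\ge0$ has mean at most $b\ln(2s)\|x-y\|$.
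The term $j=-1$ has mean at most $b\|x-y\|$, because $t_0\le b/\Phi$ and $\rho_0\le\Phi$.
The same bounds hold for $y$, so~\eqref{eq:dT} gives
\[
\E\,d_T(x,y)\le4b\ln(2es)\,\|x-y\|.
\]

Let $P^*$ be an optimal coupling of $\mu^*$ and $\nu$.
On the separation event, the tree plan is optimal for $d_T$, so $\tW(\mu^*,\nu)\le\sum_{x,y}P^*(x,y)\,d_T(x,y)$.
By Markov's inequality, this sum is at most $800\,b\ln(2es)\,W_1(\mu^*,\nu)\le\alpha W_1(\mu^*,\nu)$, except with probability $0.005$.
This proves~(b).
\end{proof}

\section{Conclusion}
We determined the order of the kd-Flowtree estimate on uniform samples in every fixed dimension $D\ge2$.
The loss is a power of the support size for every nonzero shift parameter, under both random and cyclic axes.
With one tree for the whole dataset, the search error can also be a power of the dataset size.

Splitting the longest side removes the polynomial loss on uniform samples from a cube.
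A worst-case guarantee requires more, since the depth of any accurate axis-parallel tree must grow with the dimension and the spread.
We leave open whether the exponent in Theorem~\ref{thm:size} is optimal, and what depth is needed for ratios below order $\log^2s$.

\begin{thebibliography}{99}
\bibitem{source} K.~Teshigawara, K.~Oh, K.~Kobayashi, and K.~Nakata. Kd-tree based Wasserstein distance approximation for high-dimensional data. arXiv:2601.12975, 2026.
\bibitem{backurs} A.~Backurs, Y.~Dong, P.~Indyk, I.~Razenshteyn, and T.~Wagner. Scalable nearest neighbor search for optimal transport. In \emph{ICML}, 2020.
\bibitem{chen} X.~Chen, R.~Jayaram, A.~Levi, and E.~Waingarten. New streaming algorithms for high dimensional EMD and MST. In \emph{STOC}, 2022.
\bibitem{akt} M.~Ajtai, J.~Koml\'os, and G.~Tusn\'ady. On optimal matchings. \emph{Combinatorica}, 4, 1984.
\bibitem{talagrand} M.~Talagrand. Matching random samples in many dimensions. \emph{Annals of Applied Probability}, 2, 1992.
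\bibitem{nurbekyan} L.~Nurbekyan, A.~Iannantuono, and A.~M. Oberman. No-collision transportation maps. arXiv:1912.02317, 2019.
\bibitem{flajolet} P.~Flajolet and C.~Puech. Partial match retrieval of multidimensional data. \emph{Journal of the ACM}, 33, 1986.
\bibitem{duch} A.~Duch, V.~Estivill-Castro, and C.~Mart\'inez. Randomized $K$-dimensional binary search trees. In \emph{ISAAC}, 1998.
\bibitem{martinez} C.~Mart\'inez, A.~Panholzer, and H.~Prodinger. Partial match queries in relaxed multidimensional search trees. \emph{Algorithmica}, 29, 2001.
\bibitem{devroye} L.~Devroye, J.~Jabbour, and C.~Zamora-Cura. Squarish $k$-d trees. \emph{SIAM Journal on Computing}, 30, 2000.
\bibitem{klusowski} J.~M. Klusowski. Sharp analysis of a simple model for random forests. In \emph{AISTATS}, 2021.
\bibitem{bazzani} M.~Bazzani and S.~Dasgupta. Performance bounds for nearest neighbor search with k-d trees. arXiv:2605.11313, 2026.
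\bibitem{duncan} C.~A. Duncan, M.~T. Goodrich, and S.~Kobourov. Balanced aspect ratio trees: combining the advantages of $k$-d trees and octrees. \emph{Journal of Algorithms}, 38, 2001.
\bibitem{deng} C.~Deng, S.~T. Gavva, Karthik~C.~S., P.~Patel, and A.~Srinivasan. Impossibility of depth reduction in explainable clustering. arXiv:2305.02850, 2023.
\bibitem{biggins} J.~D. Biggins. Martingale convergence in the branching random walk. \emph{Journal of Applied Probability}, 14, 1977.
\bibitem{frt} J.~Fakcharoenphol, S.~Rao, and K.~Talwar. A tight bound on approximating arbitrary metrics by tree metrics. \emph{Journal of Computer and System Sciences}, 69, 2004.
\bibitem{gilbert} E.~N. Gilbert and E.~F. Moore. Variable-length binary encodings. \emph{Bell System Technical Journal}, 38, 1959.
\bibitem{last} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
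\end{thebibliography}

\end{document}
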